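# Nearly Linear Size Neural Networks for Multiplication and Division

Claude

*Autonomous unpublished manuscript*

## Abstract

We model an artificial neural network by a threshold circuit and ask how little hardware it needs to multiply or divide two $n$-bit integers. The fast Fourier transform gives multipliers of depth $d$ with $n^{1+O(1/d)}$ wires. This dependence on $d$ is known to be optimal for shifting by routing networks and for Fourier circuits with bounded coefficients. We show that neural networks do better. For every $d$ above an absolute constant, multiplication and division can be computed in depth $d$ with $n^{1+O(\log^4 d/d^2)}(\log n)^{O(1)}$ wires. In particular, depth $O(\sqrt{\log n}\,(\log\log n)^2)$ suffices with $n(\log n)^{O(1)}$ wires. The main step is a new small-depth circuit for Kronecker products of invertible matrices, valid over every field.

We also show that if only gates are counted, then $O(n\,2^{\log^* n})$ gates suffice, in depth $O(\log n)$ for multiplication and $O(\log^2 n)$ for division. This is within a factor $O(2^{\log^* n})$ of the minimum. All our networks have polynomially bounded integer weights. We do not prove matching lower bounds.

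## 1 Introduction

A *linear threshold gate* has Boolean inputs $u_1,\dots,u_f$ and outputs 1 exactly when $\sum_i w_iu_i\ge w_0$. A *threshold circuit*, which we also call a neural network, is an acyclic network of such gates. A gate may read any inputs and any earlier gates. The *depth* is the length of a longest path, and it measures the time of a parallel computation. The hardware is measured either by the number of *gates* or by the number of *wires*.

Arithmetic is the standard test of this model. The least depth in which a polynomial amount of hardware can multiply or divide has been known for over thirty years. Much less is known when the hardware must be nearly proportional to the length of the operands. This paper treats that case, for both measures of hardware.

## 2 Related Work

Siu and Roychowdhury [26] proved that multiplication and division have polynomial-size networks of depth 3 with polynomially bounded weights, and that this depth is optimal for such weights. They also note that $O(n^2)$ gates suffice for multiplication in depth 4, a result of Hofmeister, Hohberg and Köhling [14]. The natural next question is the following: *How fast does the hardware needed for arithmetic approach linear size as more layers are allowed?*

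The best answer known to us for multiplication comes from the fast Fourier transform. With radix $n^{1/d}$, it gives depth $O(d)$ and $n^{1+O(1/d)}$ wires; see Reif and Tate [24] for threshold circuits built on such algebraic methods. Two lower bounds suggest that this is the truth.

- Multiplication contains shifting, and Pippenger and Yao [21] showed that a depth-$d$ network that routes all cyclic shifts has $\Omega(n^{1+1/d})$ wires.
- Pudlák [22] proved the same bound for linear circuits with bounded coefficients that compute the Fourier transform.

For threshold circuits themselves, the known lower bound has the much weaker form $n^{1+2^{-O(d)}}$. It follows from the bound for parity of Impagliazzo, Paturi and Saks [15].

With unbounded coefficients, Alman [1] improved the exponent for Kronecker powers, such as the Walsh–Hadamard transform, to $1+c/d$ with a constant $c<1$. Later work [2] reduced the constant.

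Without a restriction on depth, Tomar [27] recently obtained Boolean multipliers with $O_\alpha(n(\log n)^\alpha(\log\log n)^2)$ gates for every $\alpha>0$. This improves a bound $O_\delta(n(\log n)^{1/2+\delta})$ that he credits to Zhou. We know of no smaller bound for threshold gates.

Our main contribution is to replace $1/d$ in the exponent by $1/d^2$, up to logarithmic factors in $d$. We do this first for Kronecker products (Theorem 1), and then for multiplication and division (Theorems 2 and 3). Our second contribution is a multiplier and a divider with $O(n2^{\log^*n})$ gates (Theorem 4). Here $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most 1.

Several ingredients come from earlier work.

- The concentration of indices on the middle levels of the cube underlies the non-rigidity theorems of Alman and Williams [3] and Dvir and Liu [10].
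- Yates's algorithm [28] was organized by levels in [5], and Kronecker products were factored into simpler ones in [1, 17].
- Increasing the fan-in as the number of signals falls is the idea behind the small networks for symmetric functions [4, 20].
- We use the prime factor transform of Good [12], the chirp transform of Bluestein [6], and high-order Newton iteration as in [23].
- Theorem 4 combines modular multiplication in the manner of Schönhage [25] with the bit extraction of Kautz [16].

The new step is Lemma 3. It skips stages of Yates's algorithm, by a number of moves that depends on the level of the index being computed.

## 3 Main Results

Logarithms are to base 2 unless written $\ln$. Implied constants are absolute unless stated otherwise. In particular, they never depend on the parameter $\gamma$ below. We make no claim about uniformity.

**Definition 1** *Multiplication* is the problem of computing the $2n$ bits of $XY$ from two $n$-bit integers $X,Y\ge0$. *Division* is the problem of computing $\lfloor X/Y\rfloor$, where $Y\ge1$.

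**Definition 2** A *linear circuit* over a field is an acyclic network in which every gate computes a fixed linear combination of its inputs. For $C\ge1$, its *$C$-cost* is the sum of $f^C$ over all gates, where $f$ is the fan-in of the gate. Thus the 1-cost is the number of wires.

**Definition 3** A square matrix $B$ is a *shear* if its diagonal entries are 1 and there is a set $U$ of indices such that an off-diagonal entry $B(a,b)$ is nonzero only when $a\notin U$ and $b\in U$.

We begin with the known constructions that we need.

**Lemma 1**

1. [26] The sum and the product of $s$ integers of $s$ bits, and the quotient of two such integers, can be computed in constant depth with $s^{O(1)}$ wires and integer weights of magnitude $s^{O(1)}$.
2. [7] The sum of two $s$-bit integers, and all prefix ORs of $s$ bits, can be computed by AND, OR and NOT gates in constant depth with $O(s\log s)$ wires.
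3. [18] The sum of two $s$-bit integers can be computed by $O(s)$ gates of fan-in 2 in depth $O(\log s)$.

Subtraction and comparison reduce to addition. By part 1, there is an absolute constant $C_0$ with the following property.

> $(\ast)$ Modulo any $p\ge2$, a fixed linear combination of $f$ residues, or a product of $f$ residues, can be computed in constant depth with $O((f\log p)^{C_0})$ wires.

We also use two facts about primes. By Chebyshev's estimates, there are $O(q/\log q)$ primes up to $q$, and their product is $2^{\Theta(q)}$. By Linnik's theorem [19], for every $k\ge2$ there is a prime $p\equiv1\pmod k$ with $p\le k^{O(1)}$.

The following standard lemma takes care of carries.

**Lemma 2** Let $L\ge2$.

1. Given integers $c_0,\dots,c_{L-1}$ in $[0,2^w)$, the sum $\sum_i c_i2^i$ can be computed in constant depth with $O(L(w\log L)^{O(1)})$ wires.
2. The sum of $k$ integers of $L$ bits can be computed in constant depth with $O(L(k\log L)^{O(1)})$ wires.

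*Proof.* Compute the block sums $b_j=\sum_{i<w}c_{jw+i}2^i$ by Lemma 1, taking missing terms to be zero. Each $b_j$ is less than $2^{2w}$. So the terms $b_j2^{jw}$ with $j$ even occupy disjoint bit positions, and so do those with $j$ odd. One addition of two numbers proves part 1. For part 2, count the ones in each column and apply part 1. $\square$

### 3.1 Kronecker Products

Informally, the next lemma exploits two facts. A product of shears passes data through the levels of its index set in one direction only. Levels far from the middle contain few indices, so they can afford gates of large fan-in. Only a narrow band around the middle has to be crossed in short steps.

**Lemma 3** Fix $C\ge1$. Let $B_1,\dots,B_m$ be shears of order at most $q$ over any field, let $N$ be the product of their orders, and let $0<\gamma\le1$. Then $B_1\otimes\cdots\otimes B_m$ has a linear circuit with

$$\text{depth } O\big(\gamma^{-1/2}\log(2q/\gamma)\big)\qquad\text{and}\qquad C\text{-cost } Ne^{\gamma m}(2qm/\gamma)^{O(1)}.$$

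The implied constants depend only on $C$.

*Proof.* Let $U_l$ be the set that Definition 3 gives for $B_l$. Coordinates of vectors are indexed by tuples $v=(v_1,\dots,v_m)$. The *level* of $v$ is $h(v)=|\{l:v_l\in U_l\}|$. A *move at position $l$* replaces a coordinate $v_l\notin U_l$ by an element of $U_l$. Every move raises the level by one.

Suppose that $w$ is obtained from $v$ by moves. Let $\beta(v,w)$ be the product of $B_l(v_l,w_l)$ over the moved positions, with $\beta(v,v)=1$. For an input vector $x$, put $x^{(0)}=x$ and

$$x^{(l)}=(B_1\otimes\cdots\otimes B_l\otimes I\otimes\cdots\otimes I)\,x .$$

By the definition of a shear,

$$x^{(l)}(v)=\sum_w\beta(v,w)\,x(w), \tag{1}$$

where $w$ ranges over the indices obtained from $v$ by moves at positions at most $l$.

*The gates.* Let $\Delta\ge1$. Consider a term of (1) with at least $\Delta$ moves. Let $u$ be the result of making only the $\Delta$ moves at the largest positions, and let $\lambda(v,u)$ be the smallest of these positions. The other moves lie at positions below $\lambda(v,u)$, where $u$ agrees with $v$, and $\beta(v,w)=\beta(v,u)\beta(u,w)$. Collecting the terms with the same $u$ gives

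$$x^{(l)}(v)=\sum_{w:\ \text{fewer than }\Delta\text{ moves}}\beta(v,w)\,x(w)\;+\sum_{u:\ \text{exactly }\Delta\text{ moves}}\beta(v,u)\,x^{(\lambda(v,u)-1)}(u). \tag{2}$$

In both sums, the moves are at positions at most $l$.

Our circuit has one gate for each pair $(v,l)$ with $1\le l\le m$, and its outputs are the gates with $l=m$. The gate $(v,l)$ evaluates (2), with a value of $\Delta$ that depends on the level of $v$.

To choose this value, let $\mu$ be the mean level of a uniformly random index, and put

$$z=\frac{2eCq}{\gamma},\qquad \Lambda=2C\ln z,\qquad \theta=\frac{\gamma}{\Lambda},\qquad \Delta(h)=\Big\lceil \theta m+\frac{(h-\mu)^2}{\Lambda m}\Big\rceil .$$

Since $\Lambda\ge2$, we have $1\le\Delta(h)\le m$. Also $eq/\theta=z\ln z\le z^2$, so $(eq/\theta)^C\le e^{\Lambda}$.

*The cost.* Let $\Delta=\Delta(h)$. A gate of level $h$ has fan-in

$$f\le\sum_{i\le\Delta}\binom mi q^i\le\Big(\frac{eqm}{\Delta}\Big)^{\Delta}\le\Big(\frac{eq}{\theta}\Big)^{\Delta}.$$

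Hence

$$f^C\le e^{\Lambda\Delta}\le e^{\Lambda}\,e^{\gamma m}\,e^{(h-\mu)^2/m}.$$

The level of a random index is a sum of $m$ independent Boolean variables. By Hoeffding's inequality [13], at most $Ne^{-2(h-\mu)^2/m}$ indices have level $h$. There are $m+1$ levels and $m$ gates for each index. The $C$-cost is therefore at most $m(m+1)z^{2C}Ne^{\gamma m}$.

*The depth.* A gate of level $h$ reads only inputs and gates of level $h+\Delta(h)$. So it suffices to bound the number of terms in $[0,m]$ of any sequence with $h_{j+1}=h_j+\Delta(h_j)$. Put $a=\sqrt\gamma\,m$.

In the interval $|h-\mu|\le a$, every step is at least $\theta m$. This interval contains at most

$$\frac{2a}{\theta m}+1=2\Lambda\gamma^{-1/2}+1$$

terms.

For each $i\ge0$, there are two intervals in which $2^ia<|h-\mu|\le2^{i+1}a$. In these, every step is at least $4^ia^2/(\Lambda m)=4^i\theta m$. So each contains at most $2^{-i}\Lambda\gamma^{-1/2}+1$ terms. Only intervals with $2^i<\gamma^{-1/2}$ meet $[0,m]$. Summing over $i$ gives depth $O(\Lambda\gamma^{-1/2})$. $\square$

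Gaussian elimination reduces arbitrary invertible factors to shears.

**Theorem 1** Fix $C\ge1$. Let $A_1,\dots,A_m$ be invertible matrices over any field, with orders between 2 and $q$. Let $N$ be the product of their orders, and let $0<\gamma\le1$. Then $A_1\otimes\cdots\otimes A_m$ has a linear circuit with

$$\text{depth } O\big(\gamma^{-1/2}\log q\,\log(2q/\gamma)\big)\qquad\text{and}\qquad C\text{-cost } N^{1+2\gamma}\big((q\log N)/\gamma\big)^{O(1)}.$$

The implied constants depend only on $C$.

*Proof.* Write each $A_l$ as the product of a permutation matrix, a unit lower triangular matrix, a diagonal matrix and a unit upper triangular matrix, in that order.

Split a unit upper triangular matrix into halves as evenly as possible. Then

$$\begin{pmatrix}T_1&V\\0&T_2\end{pmatrix}=\begin{pmatrix}I&VT_2^{-1}\\0&I\end{pmatrix}\begin{pmatrix}T_1&0\\0&T_2\end{pmatrix},$$

and the first factor on the right is a shear. Identity matrices, direct sums of shears and transposes of shears are shears. By induction, every unit triangular matrix of order at most $q$ is a product of $\lceil\log q\rceil$ shears.

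It follows that $A_1\otimes\cdots\otimes A_m$ is a product of a permutation matrix, a diagonal matrix and $2\lceil\log q\rceil$ Kronecker products of shears. Apply Lemma 3 to each of the last. Since $m\le\log N$, we have $e^{\gamma m}\le N^{2\gamma}$. $\square$

For example, take $C=1$ and fix an invertible matrix $A$. For every sufficiently large constant $d$, the $N\times N$ Kronecker powers of $A$ have linear circuits of depth $d$ with $N^{1+O(\log^2d/d^2)}$ wires. Here the constants depend on the order of $A$.

This does not conflict with Pudlák's bound, because the coefficients may be large. Large coefficients will cost us nothing, since we compute modulo a prime.

### 3.2 Multiplication

From now on, write

$$D(\gamma)=\gamma^{-1/2}\log^2(2/\gamma).$$

**Theorem 2** There is an absolute constant $c$ such that, for all $n\ge2$ and $0<\gamma\le1$, multiplication can be computed in depth $O(D(\gamma))$ with $O(n^{1+\gamma}\log^cn)$ wires and polynomially bounded integer weights.

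*Proof.* It suffices to obtain $O(n^{1+c'\gamma}\log^cn)$ wires, for an absolute constant $c'\ge1$, when $1/\log n\le\gamma\le1$. The theorem then follows by using $\max(\gamma/c',1/\log n)$ in place of $\gamma$.

We embed the product in a convolution over a group built from small primes.

*The group.* Call a product of the first few primes a *primorial*. Let $Q$ be the least primorial that is at least $\max(6,2^{1/\gamma})$, and let $q$ be its largest prime factor. Then $q=O(1/\gamma)$ and $Q=O(n\log n)$.

Put $R=Q/2$, and let $t\ge0$ be the largest integer with $R^t\le n$. Since $\log R\ge1/(2\gamma)$, we have $2^t\le n^{2\gamma}$.

Let $Q_0$ be the least primorial that is at least $2n/R^t$. Since $2n/R^t<Q$, the number $Q_0$ divides $Q$, and $Q_0\le2qn/R^t$. The group

$$G=\mathbb Z_Q^{\,t}\times\mathbb Z_{Q_0}$$

therefore has order

$$N\le 2^{t+1}qn=O(n^{1+2\gamma}\log n).$$

*The embedding.* Represent $g\in G$ by least nonnegative residues $(g_1,\dots,g_t,g_0)$, and put

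$$\varphi(g)=g_1+g_2R+\cdots+g_tR^{t-1}+g_0R^t.$$

Every integer $0\le i<n$ equals $\varphi(g)$ for exactly one $g$ with $g_1,\dots,g_t<R$. This $g$ has $g_0<Q_0/2$. Place bit $i$ of $X$ at this $g$, and place zeros elsewhere. This defines a function $x$ on $G$. Define $y$ from $Y$ in the same way.

When an element of the support of $x$ is added to an element of the support of $y$, no coordinate wraps around. Hence

$$c_i:=\sum_{\varphi(g)=i}(x*y)(g)$$

is the number of pairs consisting of a one in $X$ and a one in $Y$ whose positions add up to $i$. Thus $0\le c_i\le n$ and $XY=\sum_{i<2n}c_i2^i$.

Each $i$ has at most $2^t$ preimages under $\varphi$. Indeed, each of $g_1,\dots,g_t$ in turn is determined modulo $R$, which leaves two choices, and then $g_0$ is determined.

*The network.* Choose a prime $p\equiv1\pmod{Qn}$ with $p\le n^{O(1)}$. Then $p>n$, and $\mathbb F_p$ contains the $Q$th roots of unity.

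By the Chinese remainder theorem, $G$ is a product of cyclic groups of prime order at most $q$. With the corresponding indexing, its Fourier transform over $\mathbb F_p$ is a Kronecker product of invertible matrices of order at most $q$. So is the inverse transform.

Apply Theorem 1 with $C=C_0$, and replace each linear gate by the network of $(\ast)$. Since $q$ and $1/\gamma$ are $O(\log n)$, each transform is computed in depth $O(D(\gamma))$ with

$$N^{1+2\gamma}(\log n)^{O(1)}=n^{1+O(\gamma)}(\log n)^{O(1)}$$

wires. Two transforms, $N$ products modulo $p$ and one inverse transform give $x*y$ modulo $p$.

Next compute the sums $c_i$ modulo $p$. By $(\ast)$, this takes constant depth and $O(n(2^t\log p)^{C_0})$ wires. The results are exact because $c_i<p$. Lemma 2 now gives $XY$.

Every weight is polynomial in the size of a subnetwork from Lemma 1, and hence polynomial in $n$. $\square$

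### 3.3 Division

Ordinary Newton iteration would call the multiplier $\log n$ times in sequence. We use iterations of high order, which require powers. We also let the early iterations, whose operands are short, use shallower multipliers.

**Lemma 4** For $\ell\ge2$, $k\ge1$ and $0<\gamma\le1$, the $k$th power of an $\ell$-bit integer can be computed in depth $O(D(\gamma))$ with $O(\ell^{1+\gamma}(k\log\ell)^{O(1)})$ wires.

*Proof.* Write the integer as $a(2)$, where the polynomial $a$ has degree less than $\ell$ and coefficients 0 and 1. Put $L=k\ell$. The polynomial $a^k$ has degree less than $L$ and coefficients at most $\ell^k$.

Choose a prime $p\equiv1\pmod{L\ell^k}$ with $\log p=O(k\log\ell)$, and let $\omega\in\mathbb F_p$ have order $L$. We obtain the coefficients of $a^k$ exactly by a Fourier transform of length $L$, then $L$ separate $k$th powers modulo $p$, and then an inverse transform. Lemma 2 gives $a(2)^k$.

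It remains to compute a transform. Since $ij=\binom{i+j}2-\binom i2-\binom j2$, we have

$$\sum_{i<L}a_i\omega^{ij}=\omega^{-\binom j2}\sum_{i<L}\Big(a_i\omega^{-\binom i2}\Big)\,\omega^{\binom{i+j}2}.$$

For $0\le j<L$, the sums on the right are coefficients of a product of two polynomials of degree less than $2L$. Write the coefficients of each factor as integers in $[0,p)$, and pack them into one integer, in fields of $\lceil\log(2Lp^2)\rceil$ bits. One multiplication of $O(L\log p)$-bit integers then yields all these sums. Theorem 2 and $(\ast)$ give the stated bounds. The inverse transform is computed in the same way. $\square$

Let $1/2\le y<1$ be given in binary, and let $\ell\ge2$. Call $r$ an *$\ell$-reciprocal* of $y$ if $r$ is a multiple of $2^{-\ell-2}$ and $|1-yr|\le2^{-\ell}$. Such an $r$ lies in $(0,3)$. A 2-reciprocal can be read off from the first six bits of $y$.

**Lemma 5** There is an absolute constant $C_1\ge1$ with the following property. Let $2\le\ell\le\ell'$, let $K=\lceil\ell'/\ell\rceil$, and let $0<\gamma\le1$. From $y$ and an $\ell$-reciprocal of $y$, an $\ell'$-reciprocal can be computed in depth $O(D(\gamma))$ with $O\big((\ell')^{1+\gamma}(K\log\ell')^{C_1}\big)$ wires.

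*Proof.* Let $r$ be the given reciprocal. Let $\bar y$ be $y$ truncated to $\ell'+4$ fractional bits. Put $z=\bar yr$, $k=2K+2$ and

$$r^*=r\sum_{i<k}(1-z)^i. \tag{3}$$

We have $|1-z|\le2^{-\ell}+3\cdot2^{-\ell'-4}\le2^{-\ell/2}$. Therefore

$$|1-\bar yr^*|=|1-z|^k\le2^{-\ell'-2},$$

and in particular $0<r^*<3$. Let $r'$ be $r^*$ truncated to $\ell'+2$ fractional bits. Then

$$|1-yr'|\le2^{-\ell'-2}+3\cdot2^{-\ell'-4}+2^{-\ell'-2}<2^{-\ell'}.$$

So $r'$ is an $\ell'$-reciprocal.

The sum in (3) is a fixed polynomial in $z$ with integer coefficients of magnitude less than $2^k$. Hence it is a signed sum of at most $k^2$ shifted copies of $1,z,\dots,z^{k-1}$. The number $z$ has $O(\ell')$ bits. Compute its powers in parallel by Lemma 4. Add the positive terms and the negative terms separately by Lemma 2, and subtract. The two remaining products, $\bar yr$ and the product with $r$ in (3), are computed by Theorem 2. $\square$

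**Theorem 3** The bounds of Theorem 2 also hold for division, with a larger absolute constant $c$.

*Proof.* As before, it suffices to obtain $n^{1+O(\gamma)}(\log n)^{O(1)}$ wires when $1/\log n\le\gamma\le1$.

*Reduction to a reciprocal.* Suppose that $Y$ has exactly $s$ significant bits. Prefix ORs locate its leading one and so give the binary representation of $2^{n-s}$. One multiplication gives $y=Y2^{-s}\in[1/2,1)$.

If $r$ is a $2n$-reciprocal of $y$, then $Xr2^{-s}$ differs from $X/Y$ by less than 1. It can be computed with two more multiplications. Its integer part leaves three candidates for $\lfloor X/Y\rfloor$. Multiplying each candidate by $Y$ and comparing with $X$ selects the correct one.

*Computing the reciprocal.* Put

$$\delta_j=\Big(1-\frac1{4C_1}\Big)^j,\qquad \ell_j=\lceil2n^{1-\delta_j}\rceil,$$

so that $\ell_0=2$. Let $J$ be the least index with $\delta_J\le\gamma$. Then $J=O(\log(2/\gamma))$.

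For each $j<J$, pass from an $\ell_j$-reciprocal to an $\ell_{j+1}$-reciprocal by Lemma 5, with parameter $\delta_j/4$. Here $K=O(n^{\delta_j-\delta_{j+1}})$, so $K^{C_1}=O(n^{\delta_j/4})$. Since $\delta_{j+1}\ge3\delta_j/4$, the number of wires in this step is

$$O\big(n^{1-\delta_{j+1}}\cdot n^{\delta_j/4}\cdot n^{\delta_j/4}\cdot\log^{C_1}n\big)=O(n\log^{C_1}n).$$

Finally, pass from $\ell_J$ to $2n$ with parameter $\gamma$. Now $K=O(n^\gamma)$, so this step has $n^{1+O(\gamma)}(\log n)^{O(1)}$ wires.

The numbers $\delta_0,\dots,\delta_{J-1}$ decrease geometrically and exceed $\gamma$. The total depth is therefore

$$O\Big(D(\gamma)+\log^2(8/\gamma)\sum_{j<J}\delta_j^{-1/2}\Big)=O(D(\gamma)).$$

The weights are polynomially bounded for the same reason as in Theorem 2. $\square$

Now take $\gamma$ to be a large constant multiple of $\log^4d/d^2$, or take $\gamma=1/\log n$. This gives the tradeoff stated in the abstract.

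**Corollary 1** With polynomially bounded integer weights, multiplication and division can be computed

1. in depth $d$ with $n^{1+O(\log^4d/d^2)}(\log n)^{O(1)}$ wires, for every $d$ above an absolute constant;
2. in depth $O(\sqrt{\log n}\,(\log\log n)^2)$ with $n(\log n)^{O(1)}$ wires.

### 3.4 The Number of Gates

When wires are not counted, a linear form costs nothing until its bits are needed. Each of its bits then costs one gate.

**Lemma 6** (cf. [16]) Let $S$ be an integer linear form in Boolean signals, and let $p\ge1$ be a fixed integer with $0\le S<2^kp$. Then the bits of $\lfloor S/p\rfloor$ and $S\bmod p$ can be computed by at most $k+\lceil\log p\rceil$ gates. The weights are the coefficients of $S$ and integers of magnitude $O(2^kp)$.

*Proof.* For $j=k-1,\dots,0$, bit $j$ of the quotient is $b_j=1$ exactly when

$$S-p\sum_{i>j}2^ib_i\ge2^jp.$$

This is one gate. The remainder $S-p\sum_i2^ib_i$ is again a linear form. Extract its bits in the same way, with 1 in place of $p$. $\square$

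**Theorem 4** Multiplication can be computed with $O(n2^{\log^*n})$ gates in depth $O(\log n)$. Division can be computed with $O(n2^{\log^*n})$ gates in depth $O(\log^2n)$. In both cases the weights are polynomially bounded integers.

*Proof.* For $n$ up to a sufficiently large constant $n_0$, use any multiplier. For larger $n$, let $p_1,\dots,p_r$ be the shortest initial sequence of primes whose product $M$ is at least $2^{2n+2}$. Then $p_r=O(n)$ and $r=O(n/\log n)$. So there are absolute constants $c_0,c_1$ such that the bit lengths $n_i$ of the primes satisfy

$$2\le n_i\le\log n+c_0,\qquad \sum_in_i\le2n\Big(1+\frac{c_1}{\log n}\Big). \tag{4}$$

The multiplier has four stages.

*Residues.* If $X_j$ are the bits of $X$, then the form $\sum_j(2^j\bmod p_i)X_j$ is congruent to $X$ modulo $p_i$ and is less than $np_i$. Lemma 6 gives $X\bmod p_i$ with $O(\log n)$ gates. Do the same for $Y$. Over all $i$, this takes $O(n)$ gates and depth $O(\log n)$.

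*Small products.* Compute the integers $(X\bmod p_i)(Y\bmod p_i)$ recursively, without reducing them modulo $p_i$. Let $u_1,\dots,u_s$ be all their bits, so that $s=O(n)$.

*The multiple of $M$.* By the Chinese remainder theorem, there are constants $0\le W_j<M$ such that

$$\sum_jW_ju_j=XY+\kappa M$$

for an integer $0\le\kappa<s$. Put $a_j=\lceil2sW_j/M\rceil$. Since $XY<M/4$, we have

$$\kappa\le\frac1{2s}\sum_ja_ju_j<\kappa+\frac34 .$$

Lemma 6 therefore gives the bits of $\kappa$ with $O(\log n)$ gates and small weights.

*The binary product.* Modulo $2^{2n}$, the product $XY$ is now a linear form in $s'=O(n)$ signals, namely the $u_j$ and the bits of $\kappa$. Take its coefficients in $[0,2^{2n})$, and cut each into blocks of $w=\lceil\log s'\rceil$ bits.

Each of the $O(n/w)$ block positions gives a linear form with small coefficients and value less than $2^{2w}$. Extract its $2w$ bits by Lemma 6. As in Lemma 2, the even and the odd blocks form two integers. Add them modulo $2^{2n}$ by part 3 of Lemma 1. This stage has $O(n)$ gates and depth $O(\log n)$.

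*Counting the gates.* Apart from its recursive calls, a multiplier of length $k$ uses $O(k)$ gates and depth $O(\log k)$. By (4), the recursion has $\log^*n+O(1)$ levels, and the total depth is $O(\log n)$.

Put $\psi(k)=k\,e^{-c_1/\log k}$, so that $e^{-c_1}k\le\psi(k)\le k$ for $k\ge2$. For $k>n_0$ we have $\log(\log k+c_0)\le\frac12\log k$. By (4), the lengths $n_i$ of the calls made by a multiplier of length $k$ then satisfy

$$\sum_i\psi(n_i)\le2k\,e^{c_1/\log k}\,e^{-2c_1/\log k}=2\psi(k).$$

Thus the lengths at level $j$ of the recursion sum to $O(2^jn)$. Summing over the levels gives $O(n2^{\log^*n})$ gates.

*Division.* Use the reduction in the proof of Theorem 3, with one gate for each prefix OR. Compute the reciprocal by (3), doubling the precision at each step until it reaches $2n$. Then $k\le6$, so the step that reaches precision $\ell'$ consists of $O(1)$ multiplications and additions of $O(\ell')$-bit numbers. There are $O(\log n)$ steps, and their lengths sum to $O(n)$. $\square$

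Both problems need $\Omega(n)$ gates, since they have that many distinct outputs that are not input bits. So Theorem 4 is optimal up to a factor $O(2^{\log^*n})$. Its networks may have on the order of $n^2$ wires, and it does not supersede Theorems 2 and 3.

Two gaps remain. We have not shown that $O(n)$ gates suffice. We have also not determined the best exponent for wires at depth $d$, which lies between $1+2^{-O(d)}$ and $1+O(\log^4d/d^2)$. The lower end uses [15] and the standard reductions from parity [8, 11]; see [9] for the significance of lower bounds in this range.

## References

[1] J. Alman. Kronecker products, low-depth circuits, and matrix rigidity. *Proc. STOC*, 2021.

[2] J. Alman, Y. Guan and A. Padaki. Smaller low-depth circuits for Kronecker powers. *Proc. SODA*, 2023.

[3] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *Proc. STOC*, 2017.

[4] P. Beame, E. Brisson and R. Ladner. The complexity of computing symmetric functions using threshold circuits. *Theoret. Comput. Sci.*, 100, 1992.

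[5] A. Björklund, T. Husfeldt, P. Kaski and M. Koivisto. Trimmed Moebius inversion and graphs of bounded degree. *Theory Comput. Syst.*, 47, 2010.

[6] L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.*, 18, 1970.

[7] A. K. Chandra, S. Fortune and R. Lipton. Unbounded fan-in circuits and associative functions. *J. Comput. Syst. Sci.*, 30, 1985.

[8] A. K. Chandra, L. Stockmeyer and U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 13, 1984.

[9] L. Chen and R. Tell. Bootstrapping results for threshold circuits "just beyond" known lower bounds. *Proc. STOC*, 2019.

[10] Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. *Theory of Computing*, 16, 2020.

[11] M. Furst, J. B. Saxe and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory*, 17, 1984.

[12] I. J. Good. The interaction algorithm and practical Fourier analysis. *J. Roy. Statist. Soc. B*, 20, 1958.

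[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[14] T. Hofmeister, W. Hohberg and S. Köhling. Some notes on threshold circuits, and multiplication in depth 4. *Inform. Process. Lett.*, 39, 1991.

[15] R. Impagliazzo, R. Paturi and M. Saks. Size–depth tradeoffs for threshold circuits. *SIAM J. Comput.*, 26, 1997.

[16] W. H. Kautz. The realization of symmetric switching functions with linear-input logical elements. *IRE Trans. Electronic Computers*, EC-10, 1961.

[17] B. Kivva. Improved upper bounds for the rigidity of Kronecker products. *Proc. MFCS*, 2021.

[18] R. Ladner and M. Fischer. Parallel prefix computation. *J. ACM*, 27, 1980.

[19] Yu. V. Linnik. On the least prime in an arithmetic progression I. *Mat. Sbornik*, 15, 1944.

[20] R. Paturi and M. Saks. Approximating threshold circuits by rational functions. *Inform. and Comput.*, 112, 1994.

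[21] N. Pippenger and A. C.-C. Yao. Rearrangeable networks with limited depth. *SIAM J. Algebraic Discrete Methods*, 3, 1982.

[22] P. Pudlák. A note on the use of determinant for proving lower bounds on the size of linear circuits. *Inform. Process. Lett.*, 74, 2000.

[23] J. H. Reif and S. R. Tate. Optimal size integer division circuits. *SIAM J. Comput.*, 19, 1990.

[24] J. H. Reif and S. R. Tate. On threshold circuits and polynomial computation. *SIAM J. Comput.*, 21, 1992.

[25] A. Schönhage. Multiplikation großer Zahlen. *Computing*, 1, 1966.

[26] K.-Y. Siu and V. Roychowdhury. Optimal depth neural networks for multiplication and related problems. *Advances in Neural Information Processing Systems 5*, 59–64. Full version in *SIAM J. Discrete Math.*, 7, 1994.

[27] T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.

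[28] F. Yates. *The Design and Analysis of Factorial Experiments.* Imperial Bureau of Soil Science, 1937.
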